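\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Independence of ensembles for ergodic sources:\\ spectral and algorithmic substitutes for computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

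\begin{abstract}
For independent repetitions of a trial with finitely many outcomes, Tadaki proved that the independence of random variables, the independence of their ensembles, and independence in the sense of van Lambalgen's Theorem are equivalent, provided that all marginal distributions but the last are computable. We extend this theorem to stationary ergodic sources over a finite alphabet, under either of two assumptions: (A)~the product of the marginal sources is ergodic; (B)~all marginal sources but the last are totally ergodic, and the source is computable from an oracle which computes no Martin-L\"of random sequence. Assumption~(B) allows the marginals to share eigenvalues. Every tuple of ergodic marginals violating~(A) carries a counterexample, and an oracle computes a totally ergodic counterexample if and only if it computes a Martin-L\"of random sequence. In general the sample sequence is required to be random in Levin's uniform sense, and we show that this requirement cannot be omitted. It is automatic for computable sources and for irreducible aperiodic Markov chains with arbitrary real transition probabilities. Hence Tadaki's statement holds unchanged for these chains and for all computable totally ergodic sources.
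\end{abstract}

\section{Introduction}

Independence is a property of a probability measure, whereas an experiment produces a single sequence of outcomes. Algorithmic randomness connects the two. Tadaki~\cite{T16} calls a Martin-L\"of random sequence of outcomes an \emph{ensemble}. He proves that random variables on a computable finite probability space are independent exactly when the sequences of their values along an ensemble are random relative to one another.

His theorem concerns trials without memory. To see what memory changes, consider two wheels which turn through the same irrational angle at each step, and record for each wheel whether a mark on its rim is in the upper half. The angle between the two marks never changes, so the two records are dependent. Yet two wheels started independently also keep a constant angle, and it is not clear how a single pair of records could tell the two situations apart.

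\begin{quote}
\textbf{Question}: For which stationary sources is the independence of random variables equivalent to the algorithmic independence of their sample sequences, and how much computability does this equivalence need?
\end{quote}

We determine the weakest assumption on the ergodic marginals alone under which the equivalence holds. For totally ergodic sources we also determine the weakest assumption on an oracle computing the source.

\subsection{Historical background}

Van Lambalgen~\cite{vL87} showed that a pair of binary sequences is random if and only if the second is random and the first is random relative to the second. Tadaki~\cite[Sections~7 and~8]{T16} considered random variables $X_1,\dots,X_n$ on a finite probability space $P$ such that the distributions of $X_1,\dots,X_{n-1}$ are computable. He proved that their independence is equivalent to each of the following two properties, required either of every ensemble $\alpha$ for $P$ or of some ensemble:
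\begin{itemize}
\item $X_1(\alpha)\times\dots\times X_n(\alpha)$ is random for the product of the marginals;
\item $X_k(\alpha)$ is random relative to $X_{k+1}(\alpha),\dots,X_n(\alpha)$ for each $k<n$.
\end{itemize}
Computability is used only for the second property. The sequel~\cite{T19} treats countably infinite sample spaces, again without memory.

The tests in this framework have no access to the measure. Such tests are called \emph{blind} or \emph{Hippocratic}, in contrast with Levin's \emph{uniform} tests (see~\cite{BGHRS,DM13}). Kjos-Hanssen~\cite{KH10} proved that the two kinds of test define the same random sequences for every Bernoulli measure. Bienvenu, G\'acs, Hoyrup, Rojas, and Shen~\cite[Theorem~5.41]{BGHRS} extended this to effectively compact, effectively orthogonal classes of measures. Versions of van Lambalgen's Theorem for computable non-product measures are surveyed in~\cite{BST}.

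The closest work on sources with memory belongs to statistics. Using the two wheels above, Ryabko~\cite{R17} showed that no test of independence with prescribed level is consistent for all jointly ergodic pairs of processes. Harris~\cite{H20} gave a test whose validity needs only the stationarity of one process. Recently Yao, Zhou, and Zhang~\cite{YZZ26} considered classes of jointly ergodic pairs which are determined by their shared eigenvalues and contain an independent pair. They showed that independence can be tested on such a class, with prescribed level and weak consistency, exactly when no non-trivial eigenvalue is shared. These statistical results concern error probabilities rather than individual random sequences.

\subsection{Contribution of the paper}

Our main result, Theorem~\ref{main}, proves the equivalence of Tadaki's three independence notions for random variables $X_1,\dots,X_n$ on an ergodic source $\mu$, under either of the following assumptions.
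\begin{itemize}
\item[(A)] The product $X_1(\mu)\times\dots\times X_n(\mu)$ of the marginal sources is ergodic.
\item[(B)] The sources $X_1(\mu),\dots,X_{n-1}(\mu)$ are totally ergodic, and some oracle computes $\mu$ but computes no Martin-L\"of random sequence.
\end{itemize}
The tests which express independence remain blind, as in~\cite{T16}. In three of the five equivalent conditions, the sample $\alpha$ itself ranges over the sequences that are uniformly random for $\mu$. We call these \emph{strong ensembles}.

Assumption~(A) involves no computability, and it holds for every weakly mixing source. For $n=2$ it is the spectral condition of~\cite{YZZ26}. This half of the theorem is a counterpart for individual sequences of that statistical boundary, and we do not claim the boundary itself as new.

The principal contribution is case~(B), which goes past that boundary. It covers all computable totally ergodic sources, whatever eigenvalues their marginals share. It also covers the totally ergodic sources computable from a Turing incomplete r.e.\ set or from a $1$-generic set, since such sets compute no random sequence~\cite{DH10}. The proof shows that if a shared irrational rotation is invisible to algorithmic tests, then a Martin-L\"of random sequence can be computed from the \emph{probabilities} of the source, without any sample.

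We also show that the hypotheses are needed, in the following senses.
\begin{itemize}
\item Every tuple of ergodic sources with non-ergodic product is the tuple of marginals of a counterexample (Theorem~\ref{sharpA}).
\item Every oracle which computes a random sequence computes a totally ergodic counterexample, even one with computable marginals (Theorem~\ref{sharpB}). Thus Tadaki's own hypothesis does not suffice in the presence of memory.
\item Strong ensembles cannot be replaced by arbitrary ensembles, even for weakly mixing sources (Theorem~\ref{sharpC}).
\end{itemize}
On the other hand, every ensemble is strong if the probabilities of the source can be estimated effectively from a sample (Theorem~\ref{estimable}). Tadaki's statement therefore holds without any change for computable totally ergodic sources, and for irreducible aperiodic Markov chains with arbitrary real transition probabilities (Theorem~\ref{verbatim}). The latter class contains his original setting.

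\subsection{Organization of the paper}

Section~\ref{prelim} fixes notation and lists the known results that we use. Section~\ref{ens} introduces ensembles and strong ensembles for a source. Section~\ref{equiv} states and proves the main theorem, and Section~\ref{opt} gives the counterexamples. Section~\ref{appl} applies the main theorem to computable sources and Markov chains. Section~\ref{concl} mentions two remaining questions.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation and definitions}

We write $\N=\{0,1,2,\dots\}$ and $\N^+=\N\setminus\{0\}$. Alphabets are finite and non-empty. For an alphabet $\Omega$, the sets of finite strings and of infinite sequences over $\Omega$ are $\Omega^*$ and $\Omega^\infty$. The set of sequences extending a string $\sigma$ is $[\sigma]$. A \emph{measure} is a Borel probability measure, and $\nu(\sigma)$ abbreviates $\nu([\sigma])$. The \emph{shift} $T$ deletes the first letter of a sequence, over any alphabet. A \emph{source} on $\Omega$ is a $T$-invariant measure on $\Omega^\infty$.

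We identify $(\Omega_1\times\Omega_2)^\infty$ with $\Omega_1^\infty\times\Omega_2^\infty$ and write its elements as $x\times y$. For a subset $U$ of this space, $U^y:=\{x\mid x\times y\in U\}$. For functions $f$ and $g$, we put $(f\otimes g)(x\times y):=f(x)g(y)$.

A \emph{random variable} on $\Omega$ is a map $X$ from $\Omega$ to an alphabet. It acts letter by letter on sequences. The image of a measure $\mu$ under this action is $X(\mu)$. The random variable $X_1\times\dots\times X_n$ sends $a$ to $(X_1(a),\dots,X_n(a))$. We say that $X_1,\dots,X_n$ are \emph{independent on} a source $\mu$ if
\[
  (X_1\times\dots\times X_n)(\mu)=X_1(\mu)\times\dots\times X_n(\mu).
\]
When $\mu$ is the Bernoulli measure of a finite probability space $P$, this is ordinary independence on $P$.

A function on $\Omega^\infty$ is \emph{local} if it depends on finitely many coordinates and takes values in $\Q+i\Q$. For any function $f$ on $\Omega^\infty$ we put
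\[
  A_Nf:=\frac1N\sum_{s=0}^{N-1}f\circ T^s .
\]
For a complex number $z\ne0$, we define $\arg z\in\R/\Z$ by $z=\abs{z}\exp(2\pi i\arg z)$. The usual distance on $\R/\Z$ is denoted by $\dist$. We will use the elementary bound
\begin{equation}\label{argbound}
  \dist(\arg z,\arg z')\le\abs{z-z'}\qquad\text{whenever }\abs{z},\abs{z'}\ge1/2 .
\end{equation}

\subsection{Ergodic theory}

A source $\mu$ is \emph{ergodic} if every $T$-invariant function in $L^2(\mu)$ is constant. A non-zero $u\in L^2(\mu)$ with $u\circ T=\lambda u$ is an \emph{eigenfunction} with \emph{eigenvalue} $\lambda$. An ergodic source is \emph{totally ergodic} if no root of unity other than $1$ is an eigenvalue, and \emph{weakly mixing} if $1$ is its only eigenvalue. All three properties pass from $\mu$ to $X(\mu)$. A sequence $\alpha$ is \emph{$\mu$-typical} if $A_Nf(\alpha)\to\int f\,d\mu$ for every continuous $f$. In that case $X(\alpha)$ is $X(\mu)$-typical.

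We use the ergodic theorems of von Neumann and Birkhoff, together with the following facts. See~\cite{EFHN,W82} for the first three and~\cite{S72} for the last.
\begin{itemize}
\item[(E1)] The eigenvalues of an ergodic source form a subgroup of the unit circle, and its eigenfunctions have constant modulus. The product of two ergodic sources is ergodic if and only if $1$ is their only common eigenvalue. Finite products of weakly mixing sources are weakly mixing.
\item[(E2)] (Koopman--von Neumann) If $h\in L^2(\mu)$ is orthogonal to all eigenfunctions of a source $\mu$, then $\frac1M\sum_{j<M}\abs{\langle h\circ T^j,h\rangle}\to0$.
\item[(E3)] (Ergodic decomposition) For every source $\pi$ there is a measure $W$ on the set of ergodic sources such that $\pi(U)=\int\rho(U)\,dW(\rho)$ for all Borel sets $U$.
\item[(E4)] The sources on an alphabet with at least two letters form a compact metrizable space in the weak$^*$ topology. The weakly mixing sources are comeager in this space.
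\end{itemize}

\subsection{Algorithmic randomness}

We refer to~\cite{DH10} for computability theory. An \emph{oracle} is an infinite sequence over an alphabet, and several oracles are combined by taking their product. An oracle $r$ \emph{computes} a measure $\nu$ if the reals $\nu(\sigma)$ are computable relative to $r$, uniformly in $\sigma$. An open set is \emph{r.e.} if it is the union of a recursively enumerable family of sets $[\sigma]$. Clopen sets are given by finite lists of strings. The halting set is denoted by $\emptyset'\subset\N^+$.

\begin{definition}\label{def-random}
Let $\nu$ be a measure on $\Omega^\infty$, and let $r$ be an oracle. A \emph{$\nu$-test relative to $r$} is a sequence $(U_d)_{d\in\N^+}$ of open sets, uniformly r.e.\ relative to $r$, with $\nu(U_d)\le2^{-d}$. A sequence $\alpha$ is \emph{$\nu$-random relative to $r$} if $\alpha\notin\bigcap_dU_d$ for every such test. When $r$ is computable we omit it.
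\end{definition}

The test is not given $\nu$, and $\nu$ need not be computable. For Bernoulli measures this is the notion used in~\cite{T16}. For the fair-coin measure $\mathcal L$ and no oracle, it is \emph{Martin-L\"of randomness}.

\begin{lemma}\label{solovay}
Let $(U_d)$ be open sets, uniformly r.e.\ relative to $r$, with $\nu(U_d)\le2^{-d/2}$ for all large $d$. A sequence which is $\nu$-random relative to $r$ lies in only finitely many $U_d$.
\end{lemma}

\begin{proof}
For a large constant $c$, the sets $\bigcup_{d\ge2e+c}U_d$, $e\in\N^+$, form a $\nu$-test relative to $r$.
\end{proof}

A \emph{uniform test} is a lower semicomputable function $t(\nu,\alpha)\in[0,\infty]$ of a measure $\nu$ and a sequence $\alpha$ such that $\int t(\nu,\alpha)\,d\nu(\alpha)\le1$ for every $\nu$. We use the following known results.
\begin{itemize}
\item[(R1)] (V'yugin~\cite{V98}, relativized) If $r$ computes an ergodic source $\mu$, then every sequence which is $\mu$-random relative to $r$ is $\mu$-typical.
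\item[(R2)] (Day and Miller~\cite{DM13}) We have $t(\mu,\alpha)<\infty$ for all uniform tests $t$ if and only if $\alpha$ is $\mu$-random relative to some oracle computing $\mu$.
\item[(R3)] (Chaitin; Ku\v cera and G\'acs; see~\cite{DH10}) The set $\emptyset'$ computes a Martin-L\"of random sequence. Every oracle is computable from some Martin-L\"of random sequence.
\end{itemize}

\section{Ensembles for a source}\label{ens}

In this section we carry Tadaki's definitions over to sources and compare two kinds of ensemble.

\begin{definition}[Ensemble and strong ensemble]
An \emph{ensemble} for a source $\mu$ is a $\mu$-random sequence. A \emph{strong ensemble} for $\mu$ is a sequence which is $\mu$-random relative to some oracle computing $\mu$. Ensembles $\alpha_1,\dots,\alpha_n$ for sources $\mu_1,\dots,\mu_n$ are \emph{independent} if $\alpha_1\times\dots\times\alpha_n$ is an ensemble for $\mu_1\times\dots\times\mu_n$.
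\end{definition}

By (R2), the strong ensembles are the random sequences in Levin's uniform sense.

\begin{proposition}\label{basic}
Let $\mu$ be a source.
\begin{enumerate}
\item Almost every sequence, with respect to $\mu$, is a strong ensemble for $\mu$. Every strong ensemble is an ensemble, and it is $\mu$-typical if $\mu$ is ergodic.
\item An r.e.\ open set of $\mu$-measure one contains every strong ensemble for $\mu$.
\item If $\alpha$ is an ensemble for $\mu$ and $X$ is a random variable, then $X(\alpha)$ is an ensemble for $X(\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) There are only countably many tests relative to a fixed oracle computing $\mu$. The remaining assertions follow from the definition and (R1).

(ii) An oracle computing $\mu$ can find, for each $d$, a clopen subset of the given set with measure greater than $1-2^{-d}$. The complements of these subsets form a $\mu$-test relative to that oracle.

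(iii) The preimage under $X$ of an $X(\mu)$-test is a $\mu$-test.
\end{proof}

The two kinds of ensemble agree when a sample supplies the information that an oracle for $\mu$ would supply.

\begin{definition}[Estimable source]
A source $\mu$ on $\Omega$ is \emph{estimable} if there is an oracle Turing machine which, for every oracle $\gamma\in\Omega^\infty$ and every input $(k,\sigma)\in\N^+\times\Omega^*$, outputs a rational $E^\gamma(k,\sigma)$, in such a way that
\[
  \mu\{\gamma\mid\abs{E^\gamma(k,\sigma)-\mu(\sigma)}>2^{-k}\}\le2^{-k}.
\]
\end{definition}

Every computable source is estimable. The proof of the next theorem adapts Kjos-Hanssen's argument for Bernoulli measures~\cite{KH10}.

\begin{theorem}\label{estimable}
Every ensemble for an estimable source is a strong ensemble.
\end{theorem}

\begin{proof}
Let $\alpha$ be an ensemble for an estimable source $\mu$. List $\Omega^*$ computably as $\sigma_1,\sigma_2,\dots$, and put $E_k^\gamma(\sigma_j):=E^\gamma(k+j,\sigma_j)$. The set
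\[
  B_d:=\{\gamma\mid\abs{E_k^\gamma(\sigma)-\mu(\sigma)}>2^{-k}\text{ for some }\sigma\text{ and some }k\ge d\}
\]
has measure at most $2^{1-d}$. We first show that $\alpha\notin B_d$ for all large $d$.

Consider the set of $\gamma$ such that $\abs{E_k^\gamma(\sigma)-E_l^\gamma(\sigma)}>2^{-k}+2^{-l}$ for some $\sigma$ and some $k,l\ge d$. It is an r.e.\ open set, uniformly in $d$, and it is contained in $B_d$. By Lemma~\ref{solovay}, it omits $\alpha$ for some $d$. Hence $p(\sigma):=\lim_kE_k^\alpha(\sigma)$ exists, and $\abs{E_k^\alpha(\sigma)-p(\sigma)}\le2^{-k}$ for all $\sigma$ and all $k\ge d$. Suppose that $p(\sigma)>q>\mu(\sigma)$ for some $\sigma$ and some rational $q$. Then, for all large $k$, the r.e.\ open set $\{\gamma\mid E_k^\gamma(\sigma)>q\}$ contains $\alpha$ and is contained in $B_k$. This contradicts Lemma~\ref{solovay}. The case $p(\sigma)<\mu(\sigma)$ is symmetric. Thus $p(\sigma)=\mu(\sigma)$ for all $\sigma$, which proves the claim.

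Now let $t$ be a uniform test. The set $\{(\nu,\gamma)\mid t(\nu,\gamma)>2^d\}$ is the union of a family of sets $O\times[\tau]$ which is r.e.\ uniformly in $d$. Here each $O$ is defined by finitely many conditions of the form $a<\nu(\sigma)<b$ with $a,b\in\Q$. Put $\gamma$ into $U_d$ if, for some $O\times[\tau]$ in this family and some $k\ge d$, we have $\gamma\in[\tau]$ and
\[
  a+2^{-k}<E_k^\gamma(\sigma)<b-2^{-k}
\]
for each of the conditions defining $O$. The open sets $U_d$ are uniformly r.e. If $\gamma\notin B_d$, then $\gamma\in U_d$ holds exactly when $t(\mu,\gamma)>2^d$. Therefore $\mu(U_d)\le3\cdot2^{-d}$. By Lemma~\ref{solovay}, $\alpha\notin U_d\cup B_d$ for large $d$, and so $t(\mu,\alpha)<\infty$. The theorem follows from (R2).
\end{proof}

\section{Equivalence of the three independence notions on ergodic sources}\label{equiv}

The following is the main theorem of the paper.

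\begin{theorem}[Equivalence of the independence notions]\label{main}
Let $\mu$ be an ergodic source on $\Omega$. Let $X_1,\dots,X_n$ be random variables on $\Omega$, where $n\ge2$, and put $\mu_k:=X_k(\mu)$. Suppose that at least one of the following holds.
\begin{itemize}
\item[\textup{(A)}] The source $\mu_1\times\dots\times\mu_n$ is ergodic.
\item[\textup{(B)}] The sources $\mu_1,\dots,\mu_{n-1}$ are totally ergodic, and some oracle computes $\mu$ but computes no Martin-L\"of random sequence.
\end{itemize}
Then the following five conditions are equivalent.
\begin{enumerate}
\item $X_1,\dots,X_n$ are independent on $\mu$.
\item For every ensemble $\alpha$ for $\mu$, the ensembles $X_1(\alpha),\dots,X_n(\alpha)$ for $\mu_1,\dots,\mu_n$ are independent.
\item For some strong ensemble $\alpha$ for $\mu$, the ensembles $X_1(\alpha),\dots,X_n(\alpha)$ for $\mu_1,\dots,\mu_n$ are independent.
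\item For every strong ensemble $\alpha$ for $\mu$ and every $k<n$, the sequence $X_k(\alpha)$ is $\mu_k$-random relative to $X_{k+1}(\alpha),\dots,X_n(\alpha)$.
\item There is a strong ensemble $\alpha$ for $\mu$ such that, for every $k<n$, the sequence $X_k(\alpha)$ is $\mu_k$-random relative to $X_{k+1}(\alpha),\dots,X_n(\alpha)$.
\end{enumerate}
Under \textup{(A)}, the equivalence remains true if \textup{(iii)} and \textup{(v)} ask only for a $\mu$-typical sequence $\alpha$ instead of a strong ensemble.
\end{theorem}

The proof occupies the rest of this section. Section~\ref{forward} derives the algorithmic conditions from~(i). For the converse, Section~\ref{test} defines a single test, and Sections~\ref{caseA} and~\ref{caseB} show that it detects dependence in the two cases.

\subsection{From independent random variables to independent ensembles}\label{forward}

This direction needs neither (A) nor (B) nor ergodicity.

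\begin{proposition}\label{easy}
For every source $\mu$ and all random variables $X_1,\dots,X_n$, condition \textup{(i)} of Theorem~\ref{main} implies \textup{(ii)} and \textup{(iv)}. Moreover, \textup{(ii)} implies \textup{(iii)}, and \textup{(iv)} implies \textup{(v)}.
\end{proposition}

The proof uses the trimming step from the usual proof of van Lambalgen's Theorem. We record it in a form which will be needed again in Section~\ref{opt}.

\begin{lemma}\label{trim}
Let $\nu$ be a measure on $\Omega_1^\infty$, and let $\Omega_2$ be an alphabet. There is a countable family of sequences $(U_d)$ of open subsets of $\Omega_1^\infty\times\Omega_2^\infty$ with the following properties.
\begin{enumerate}
\item Each sequence is uniformly r.e.\ relative to every oracle computing $\nu$.
\item Each sequence satisfies $\nu(U_d^y)\le2^{-d}$ for all $d$ and $y$.
\item If $x$ is not $\nu$-random relative to $y$, then $x\times y\in\bigcap_dU_d$ for some sequence in the family.
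\end{enumerate}
\end{lemma}

\begin{proof}
Take an oracle machine which enumerates a sequence of open subsets of $\Omega_1^\infty$. For $\tau\in\Omega_2^*$, let $G_d(\tau)$ be the clopen part of the $d$th set which is enumerated in $\abs\tau$ steps with all oracle queries answered by $\tau$. Let $U_d$ be the union of the sets $G_{d+1}(\tau)\times[\tau]$ over all $\tau$ with $\nu(G_{d+1}(\tau))<2^{-d}$. Then (i) is clear. Each section $U_d^y$ is an increasing union of sets of measure less than $2^{-d}$, which gives~(ii). If the machine enumerates a $\nu$-test with oracle $y$, then $U_d^y$ is the $(d+1)$st set of that test. Letting the machine vary gives~(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{easy}]
Assume (i). Condition (ii) follows from Proposition~\ref{basic}~(iii), applied to $X_1\times\dots\times X_n$. For (iv), let $\alpha$ be $\mu$-random relative to an oracle $r$ computing $\mu$. Fix $k<n$ and put $Y:=X_{k+1}\times\dots\times X_n$. Then $r$ computes $\mu_k$, and $(X_k\times Y)(\mu)=\mu_k\times Y(\mu)$. Apply Lemma~\ref{trim} to $\mu_k$. By Fubini's theorem, the preimage under $X_k\times Y$ of each sequence in the family is a $\mu$-test relative to $r$. Hence $X_k(\alpha)$ is $\mu_k$-random relative to $Y(\alpha)$. The last two implications hold because strong ensembles exist.
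\end{proof}

\subsection{A test which does not depend on the source}\label{test}

Fix alphabets $\Omega_1$ and $\Omega_2$. Until the end of Section~\ref{caseB}, $x$ and $x'$ range over $\Omega_1^\infty$ and $y$ ranges over $\Omega_2^\infty$. The marginals of a source $\rho$ on $\Omega_1\times\Omega_2$ are written $\rho_1$ and $\rho_2$.

\begin{definition}
Let $e\in\N^+$. A clopen set $C\subset\Omega_1^\infty$ is \emph{$e$-sparse} if $\nu(C)<2^{-e}$ for every source $\nu$ on $\Omega_1$. We say that $y$ \emph{exposes} $x$ if there is a partial function $e\mapsto C_e$, computable relative to $y$, such that for infinitely many $e$ the value $C_e$ is an $e$-sparse clopen set containing $x$.
\end{definition}

\begin{lemma}\label{sparse}
The set of pairs $(C,e)$ such that $C$ is $e$-sparse is r.e.
\end{lemma}

\begin{proof}
For a given $H$, we can decide whether $A_H1_C<2^{-e}$ holds everywhere. If it does, then integration shows that $C$ is $e$-sparse. Suppose that it fails for every $H$, and choose $x_H$ with $A_H1_C(x_H)\ge2^{-e}$. Any weak$^*$ limit point of the measures $f\mapsto A_Hf(x_H)$ is a source $\nu$ with $\nu(C)\ge2^{-e}$. So $C$ is not $e$-sparse.
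\end{proof}

\begin{proposition}\label{universal}
There are uniformly r.e.\ open sets $D_d\subset\Omega_1^\infty\times\Omega_2^\infty$ with the following properties.
\begin{enumerate}
\item If $y$ exposes $x$, then $x\times y\in\bigcap_dD_d$.
\item Suppose that $x\times y\in\bigcap_dD_d$. Then, for all sources $\nu$ on $\Omega_1$ and $\nu'$ on $\Omega_2$, the sequence $x$ is not $\nu$-random relative to $y$, and $x\times y$ is not $\nu\times\nu'$-random.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $x\times y$ into $D_d$ if, for some $m\ge1$ and some $e>d+m$, the $m$th oracle machine with oracle $y$ and input $e$ outputs an $e$-sparse clopen set containing $x$. By Lemma~\ref{sparse}, these are uniformly r.e.\ open sets. Property~(i) is immediate. For every source $\nu$ and every $y$,
\[
  \nu(D_d^y)\le\sum_{m\ge1}\sum_{e>d+m}2^{-e}=2^{-d}.
\]
Thus $(D_d^y)$ is a $\nu$-test relative to $y$. By Fubini's theorem, $(D_d)$ is a $\nu\times\nu'$-test. This gives~(ii).
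\end{proof}

\subsection{The case of an ergodic product}\label{caseA}

The analytic estimate in the next proof is the classical van der Corput argument for the uniform Wiener--Wintner theorem (see~\cite{A03}). No rate of convergence is needed, because sparseness can be verified by a search.

\begin{theorem}\label{thmA}
Let $\rho$ be a source on $\Omega_1\times\Omega_2$. Suppose that $\rho_1\times\rho_2$ is ergodic and that $\rho\ne\rho_1\times\rho_2$. Then $y$ exposes $x$ for every $\rho$-typical sequence $x\times y$.
\end{theorem}

We first locate the dependence in the part of $L^2(\rho_2)$ with continuous spectrum.

\begin{lemma}\label{continuous}
Under the assumptions of Theorem~\ref{thmA}, there are an indicator function $f$ of a clopen set and a real function $h\in L^2(\rho_2)$, orthogonal to all eigenfunctions of $\rho_2$, such that $\int f\otimes h\,d\rho>0$.
\end{lemma}

\begin{proof}
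Put $\pi:=\rho_1\times\rho_2$. Choose indicator functions $f$ and $g$ of clopen sets with $\int f\otimes g\,d\rho\ne\int f\otimes g\,d\pi$.

Let $v$ be an eigenfunction of $\rho_2$ with eigenvalue $\lambda$. By the mean ergodic theorem, $\frac1N\sum_{s<N}\lambda^sf\circ T^s$ converges in $L^2(\rho_1)$ to a function $u$ with $\lambda\,u\circ T=u$. Since $\rho$ and $\pi$ are invariant and have the same marginals, replacing $f$ by $u$ does not change the integral of $f\otimes v$ with respect to either measure. The function $u\otimes v$ is invariant, so it is constant $\pi$-almost everywhere. By Fubini's theorem, either $u=0$, or both $u$ and $v$ are constant. In both cases
\[
  \int f\otimes v\,d\rho=\int f\otimes v\,d\pi .
\]
By the Cauchy--Schwarz inequality, this identity extends to every $v$ in the closed linear span of the eigenfunctions.

Let $h$ be the component of $g$ orthogonal to this span. The span is closed under complex conjugation and contains the constants, so $h$ is real and $\int h\,d\rho_2=0$. It follows that $\int f\otimes h\,d\rho\ne\int f\otimes h\,d\pi=0$. Change the sign of $h$ if necessary.
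\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
Take $f$ and $h$ from Lemma~\ref{continuous}. Choose a rational $\delta>0$ with $\int f\otimes h\,d\rho>3\delta$, and a real local function $g$ with $\norm{g-h}_2<\delta$. Then $\int f\otimes g\,d\rho>2\delta$. Let $x\times y$ be $\rho$-typical, and put
\[
  G_N:=\{x'\mid A_N(f\otimes g)(x'\times y)>2\delta\}.
\]
These clopen sets are computable from $N$ relative to $y$. By typicality there is $L$ such that $x\in G_N$ for all $N\ge L$. We claim that
\begin{equation}\label{GN}
  \lim_{N\to\infty}\ \sup_\nu\nu(G_N)=0,
\end{equation}
where $\nu$ ranges over the sources on $\Omega_1$. The theorem follows from this claim: on input $e$, use Lemma~\ref{sparse} to search for some $N\ge L$ such that $G_N$ is $e$-sparse, and output $G_N$.

To prove~\eqref{GN}, let $0<\eta<\delta-\norm{g-h}_2$, and choose a real local function $g'$ with $\norm{g'-h}_2<\eta$. Put $b_s:=g'(T^sy)$ and
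\[
  S_N:=\sup_{\abs\zeta=1}\Bigl|\frac1N\sum_{s<N}b_s\zeta^s\Bigr|^2 .
\]
Since $y$ is $\rho_2$-typical, $(A_N\abs{g-g'})(y)<\delta$ for all large $N$. For such $N$, every $x'\in G_N$ satisfies $\frac1N\sum_{s<N}b_sf(T^sx')>\delta$. For any source $\nu$, Herglotz's theorem represents the numbers $\int f\cdot(f\circ T^s)\,d\nu$ as the Fourier coefficients of a positive measure on the unit circle, of total mass $\int f^2\,d\nu\le1$. Hence
\[
  \delta^2\,\nu(G_N)\le\int\Bigl|\frac1N\sum_{s<N}b_s\,f\circ T^s\Bigr|^2d\nu\le S_N .
\]

Fix $M\in\N^+$. Replacing each term $b_s\zeta^s$ by $\frac1M\sum_{j<M}b_{s+j}\zeta^{s+j}$ changes the average over $s<N$ by $O(M/N)$, uniformly in $\zeta$. The Cauchy--Schwarz inequality and the typicality of $y$ now give
\[
  \limsup_{N\to\infty}S_N
  \le\lim_{N\to\infty}\frac1{M^2}\sum_{j,l<M}\Bigl|\frac1N\sum_{s<N}b_{s+j}b_{s+l}\Bigr|
  \le\frac2M\sum_{j<M}\abs{\langle g'\circ T^j,g'\rangle}.
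\]
Letting $M\to\infty$ and using (E2), we obtain $\limsup_NS_N\le2\eta(2\norm h_2+\eta)$. Since $\eta$ can be arbitrarily small and $G_N$ does not depend on it, \eqref{GN} follows.
\end{proof}

\subsection{The case of a common irrational rotation}\label{caseB}

We now treat marginals which share an eigenvalue. The dependence may then consist of nothing but a fixed relative phase, and the preceding argument does not apply.

\begin{theorem}\label{thmB}
Let $\rho$ be an ergodic source on $\Omega_1\times\Omega_2$. Suppose that $\rho_1$ and $\rho_2$ have a common eigenvalue which is not a root of unity. Suppose also that some oracle $r$ computes $\rho$ but computes no Martin-L\"of random sequence. Then $y$ exposes $x$ for $\rho$-almost every $x\times y$.
\end{theorem}

There are two obstacles. First, the relative phase is a limit for which $r$ may have no rate of convergence. We therefore read one bit from each of a sequence of approximate phases, arranged to rotate more and more slowly when $x$ is shifted against $y$. Second, the test cannot consult $r$, so it does not know how long a sample it needs in order to estimate these bits. It takes its sample lengths from an enumeration of $\emptyset'$, in the manner of the proof of Arslanov's completeness criterion (see~\cite{DH10}).

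The following counting lemma handles the first obstacle. Put $\eps_k:=2^{-k-2}$, and let $I_0$ and $I_1$ be the arcs $[0,1/2]$ and $[1/2,1]$ of $\R/\Z$.

\begin{lemma}\label{count}
There is an integer $K$ with the following property. Let $\delta_0=1$ and $0<\delta_k\le\eps_k\delta_{k-1}$ for $k\ge1$. Suppose that each $\psi_k\colon\N\to\R/\Z$, $k\ge1$, lifts to a real sequence whose successive increments lie in $[(1-\eps_k)\delta_k,(1+\eps_k)\delta_k]$. For $\sigma\in\{0,1\}^m$, put
\[
  Z_\sigma:=\{j\in\N\mid\dist(\psi_k(j),I_{\sigma(k)})\le\eps_k\text{ for }k=1,\dots,m\}.
\]
Then any $\ell$ consecutive natural numbers include at most $K2^{-m}(\ell+2/\delta_m)$ elements of $Z_\sigma$.
\end{lemma}

\begin{proof}
Define $K_0:=1$ and
\[
  K_m:=K_{m-1}(1+\eps_m)\Bigl(\frac{1+4\eps_m}{1-\eps_m}+6\eps_m\Bigr).
\]
Since $\sum_m\eps_m<\infty$, some integer $K$ bounds all $K_m$. We prove the assertion with $K_m$ in place of $K$, by induction on $m$. The case $m=0$ is trivial.

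Let $m\ge1$, and write $\eps=\eps_m$ and $\delta=\delta_m$. The closed $\eps$-neighborhood of $I_{\sigma(m)}$ lifts to the integer translates of an interval of length $1/2+2\eps<1$. On $\ell$ consecutive numbers, the lift of $\psi_m$ stays in an interval of length at most $(1+\eps)\delta\ell$. The number of translates which it meets is therefore at most
\[
  (1+\eps)\delta\ell+2\le(1+\eps)\,\delta\,(\ell+2/\delta).
\]
The lift is increasing, so the $j$ for which it lies in one given translate form a block of at most $\frac{1+4\eps}{2(1-\eps)\delta}+1$ consecutive numbers. Apply the induction hypothesis to this block and to the first $m-1$ bits of $\sigma$. Since $1+2/\delta_{m-1}\le3/\delta_{m-1}\le3\eps/\delta$, the block contains at most
\[
  K_{m-1}2^{-m}\,\frac1\delta\Bigl(\frac{1+4\eps}{1-\eps}+6\eps\Bigr)
\]
elements of $Z_\sigma$. Multiplying the two displayed bounds completes the induction.
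\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Let $\lambda=\exp(2\pi i\theta)$ be the common eigenvalue, with $\theta\in(0,1)$ irrational. By (E1) there are $u\in L^2(\rho_1)$ and $v\in L^2(\rho_2)$ of modulus one with $u\circ T=\lambda u$ and $v\circ T=\lambda^{-1}v$. The function $u\otimes v$ is invariant and $\rho$ is ergodic. After multiplying $v$ by a constant, we may thus assume that $u\otimes v=1$ holds $\rho$-almost everywhere. Fix local functions $f$ and $g$ with $\norm{f-u}_2<1/100$ and $\norm{g-v}_2<1/100$. For $j\in\N$, put
\[
  F_j:=(f\circ T^j)\otimes g,\qquad c(j):=\int F_j\,d\rho .
\]
The numbers $c(j)$ are computable relative to $r$, uniformly in $j$. Since $\int(u\circ T^j)\otimes v\,d\rho=\lambda^j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cj}
  \abs{c(j)-\lambda^j}<1/40\qquad(j\in\N).
\end{equation}

\medskip\noindent
\textbf{Step 1. The oracle $r$ computes $\theta$, and so does $\rho_2$-almost every $y$.}
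By compactness, an oracle computes a point of the unit circle if it can enumerate rational open arcs whose union is the complement of that point.

By~\eqref{cj}, $\lambda$ is the only $\zeta$ on the unit circle with $\abs{c(j)-\zeta^j}\le1/40$ for all $j$. Indeed, if $\zeta\ne\lambda$, then some power of $\zeta/\lambda$ is at distance at least $1$ from $1$. Hence $r$ computes $\lambda$.

For $\rho_2$-almost every $y$, we have $\abs{v(y)}=1$ and $v(T^sy)=\lambda^{-s}v(y)$ for all $s$. By Birkhoff's theorem, we also have $\lim_N(A_N\abs{g-v})(y)<1/100$ for almost every $y$. For such $y$ there is $L$ such that, for all $N\ge L$ and all $\zeta$ on the unit circle,
\[
  \Bigl|\frac1N\sum_{s<N}g(T^sy)\zeta^s-\frac{v(y)}N\sum_{s<N}(\zeta/\lambda)^s\Bigr|<\frac1{100}.
\]
So $\lambda$ is the only $\zeta$ with $\abs{\frac1N\sum_{s<N}g(T^sy)\zeta^s}\ge1/2$ for all $N\ge L$. Hence $y$ computes $\lambda$. Since $\theta$ is irrational, both $r$ and $y$ compute its binary expansion.

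\medskip\noindent
\textbf{Step 2. Slowly rotating phases.}
Put $\delta_0:=1$. Choose positive integers $q_k,M_k,H_k$ for $k\ge1$ such that the fractional part $\delta_k$ of $q_k\theta$ satisfies
\begin{equation}\label{params}
  \delta_k<\eps_k\delta_{k-1},\qquad q_k/M_k<\eps_k\delta_k,\qquad H_k>2/\delta_k .
\end{equation}
Such integers exist because $\theta$ is irrational. We find them by one fixed search procedure which uses only the binary expansion of $\theta$. Thus $r$ and almost every $y$ compute the \emph{same} integers. Define
\[
  a_k(j):=\frac1{M_k}\sum_{s<M_k}\lambda^{-s}c(j+s),\qquad\psi_k(j):=q_k\arg a_k(j)\in\R/\Z .
\]
By~\eqref{cj}, we have $\abs{a_k(j)-\lambda^j}<1/40$ and
\[
  \abs{a_k(j+1)-\lambda a_k(j)}=\frac{\abs{\lambda^{-M_k}c(j+M_k)-c(j)}}{M_k}<\frac1{M_k}.
\]
It follows from~\eqref{argbound} and~\eqref{params} that $\psi_k(j+1)-\psi_k(j)$ is within $\eps_k\delta_k$ of $\delta_k$ in $\R/\Z$. Lemma~\ref{count} therefore applies. For every $m\ge1$ and $\sigma\in\{0,1\}^m$, it gives
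\begin{equation}\label{Zbound}
  \#\{j<H_m\mid j\in Z_\sigma\}\le2K2^{-m}H_m .
\end{equation}

\medskip\noindent
\textbf{Step 3. A sequence computed from the probabilities.}
Using $r$, approximate $\psi_k(0)$ by a rational point to within $\eps_k/3$, and choose an arc $I_{\beta(k)}$ containing that point. This defines a binary sequence $\beta$, computable from $r$, with
\begin{equation}\label{beta}
  \dist(\psi_k(0),I_{\beta(k)})\le\eps_k/3\qquad(k\ge1).
\end{equation}
By assumption, $\beta$ is not Martin-L\"of random. Hence there are sets $V_e$ of non-empty binary strings, r.e.\ uniformly in $e$ and without any oracle, such that each $V_e$ contains a prefix of $\beta$ and
\begin{equation}\label{Ve}
  \sum_{\sigma\in V_e}2^{-\abs\sigma}\le\frac{2^{-e}}{4K}.
\end{equation}
Using $r$, we can compute from $e$ a prefix $\sigma_e$ of $\beta$ in $V_e$, together with the stage at which it is enumerated.

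\medskip\noindent
\textbf{Step 4. The sparse sets.}
Let $y$ compute $\theta$. We describe a partial function $e\mapsto C_e$ which is computable relative to $y$ and does not use $r$. On input $e$, wait until $e$ appears in a fixed enumeration of $\emptyset'$. Let $N=N(e)\ge1$ be the stage at which this happens, and put
\[
  b_k(x'):=\frac1{M_k}\sum_{s<M_k}\lambda^{-s}A_NF_s(x'\times y).
\]
This number depends only on a prefix of $x'$ whose length we can compute, and it is computable from that prefix relative to $y$. Using sufficiently close rational approximations, compute a function $\chi_k\colon\Omega_1^\infty\to\Q/\Z$ which depends only on the same prefix and satisfies
\begin{equation}\label{chi}
  \dist(\chi_k(x'),\,q_k\arg b_k(x'))\le\eps_k/6\qquad\text{whenever }\abs{b_k(x')}\ge1/2 .
\end{equation}
For a binary string $\sigma$ of length $m\ge1$, define clopen sets
\begin{align*}
  B(\sigma)&:=\{x'\mid\dist(\chi_k(x'),I_{\sigma(k)})\le2\eps_k/3\text{ for }k=1,\dots,m\},\\
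  C(\sigma)&:=\bigl\{x'\in B(\sigma)\bigm|\#\{j<H_m\mid T^jx'\in B(\sigma)\}\le2K2^{-m}H_m\bigr\}.
\end{align*}
Output the union $C_e$ of the sets $C(\sigma)$ over the finitely many $\sigma$ enumerated into $V_e$ by stage $N$.

The set $C_e$ is $e$-sparse whenever it is defined, however small $N$ may be. The argument is a one-sided form of the counting behind Harris's shift test~\cite{H20}. Given $x'$, suppose that $j_0$ is the least $j<H_m$ with $T^jx'\in C(\sigma)$. Every $j<H_m$ with $T^jx'\in C(\sigma)$ lies in $[j_0,j_0+H_m)$ and satisfies $T^jx'\in B(\sigma)$. Since $T^{j_0}x'\in C(\sigma)$, there are at most $2K2^{-m}H_m$ such $j$. Thus $A_{H_m}1_{C(\sigma)}\le2K2^{-m}$ everywhere, and $\nu(C(\sigma))\le2K2^{-m}$ for every source $\nu$. By~\eqref{Ve}, $\nu(C_e)\le2^{-e-1}$.

\medskip\noindent
\textbf{Step 5. An accurate sample lies in $C_e$.}
For a given $e$, put $m:=\abs{\sigma_e}$ and
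\[
  \eta_e:=\min_{1\le k\le m}\frac{\eps_k}{6q_k},\qquad J_e:=H_m+\max_{1\le k\le m}M_k .
\]
Call $x\times y$ \emph{$(e,N)$-accurate} if $\abs{A_NF_j(x\times y)-c(j)}\le\eta_e$ for all $j<J_e$. Suppose that $y$ computes $\theta$, that $e\in\emptyset'$, that $\sigma_e$ is enumerated into $V_e$ by stage $N=N(e)$, and that $x\times y$ is $(e,N)$-accurate. We show that $x\in C_e$.

We have $A_NF_s((T^jx)\times y)=A_NF_{j+s}(x\times y)$. Hence $\abs{b_k(T^jx)-a_k(j)}\le\eta_e$ for all $k\le m$ and $j<H_m$. In particular $\abs{b_k(T^jx)}\ge1/2$. By~\eqref{argbound} and~\eqref{chi},
\[
  \dist(\chi_k(T^jx),\psi_k(j))\le\eps_k/3\qquad(k\le m,\ j<H_m).
\]
For $j=0$, this inequality and~\eqref{beta} show that $x\in B(\sigma_e)$. For every $j<H_m$, it shows that $T^jx\in B(\sigma_e)$ implies $j\in Z_{\sigma_e}$. By~\eqref{Zbound}, we conclude that $x\in C(\sigma_e)\subset C_e$.

\medskip\noindent
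\textbf{Step 6. Infinitely many samples are accurate.}
Let $F:=F_j-c(j)$, and take norms in $L^2(\rho)$. Splitting a sum into blocks of length $p$ gives
\[
  \norm{A_NF}_2\le\norm{A_pF}_2+\frac pN\norm F_2\qquad(N\ge p).
\]
The numbers $\norm{A_pF}_2$ are computable relative to $r$, uniformly in $j$ and $p$. They tend to zero as $p\to\infty$, because $\rho$ is ergodic. Moreover $r$ computes $\eta_e$ and $J_e$ from $e$. By a search and Chebyshev's inequality, $r$ therefore computes a total function $N_0$ such that
\begin{equation}\label{accurate}
  \rho\{x\times y\mid x\times y\text{ is not $(e,N)$-accurate}\}\le2^{-e}\qquad\text{for each }N\ge N_0(e).
\end{equation}
We increase $N_0(e)$, if necessary, so that $\sigma_e$ is enumerated into $V_e$ by stage $N_0(e)$.

The set $E:=\{e\in\emptyset'\mid N(e)\ge N_0(e)\}$ is infinite. Otherwise $r$ could decide, for all but finitely many $e$, whether $e\in\emptyset'$, by running the enumeration for $N_0(e)$ stages. Then $r$ would compute $\emptyset'$, and hence a Martin-L\"of random sequence by (R3).

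The set $E$ does not depend on $x\times y$. By~\eqref{accurate} and the Borel--Cantelli lemma, $\rho$-almost every $x\times y$ is $(e,N(e))$-accurate for all but finitely many $e\in E$. By Steps~1, 4, and~5, $y$ exposes $x$ for $\rho$-almost every $x\times y$.
\end{proof}

\subsection{The proof of Theorem~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{easy}, it suffices to show that (iii) and (v) fail when (i) fails. Let $k<n$ be the largest index such that $X_k,\dots,X_n$ are not independent on $\mu$. Put $Y:=X_{k+1}\times\dots\times X_n$ and $\rho:=(X_k\times Y)(\mu)$. Then $\rho$ is ergodic, and
\[
  \rho_1=\mu_k,\qquad\rho_2=\mu_{k+1}\times\dots\times\mu_n,\qquad\rho\ne\rho_1\times\rho_2 .
\]
Let $(D_d)$ be as in Proposition~\ref{universal}. We claim that every strong ensemble $\alpha$ for $\mu$ satisfies
\begin{equation}\label{caught}
  X_k(\alpha)\times Y(\alpha)\in\bigcap_dD_d .
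\end{equation}

Suppose first that $\rho_1\times\rho_2$ is ergodic. This is always so under (A), since $\rho_1\times\rho_2$ is a projection of $\mu_1\times\dots\times\mu_n$. Theorem~\ref{thmA} gives~\eqref{caught} for every $\mu$-typical $\alpha$. By Proposition~\ref{basic}~(i), this includes every strong ensemble.

Suppose next that $\rho_1\times\rho_2$ is not ergodic. Then (B) holds. By (E1), $\rho_1$ and $\rho_2$ have a common eigenvalue other than $1$. It is not a root of unity, because $\rho_1=\mu_k$ is totally ergodic. The oracle given by (B) computes $\rho$. By Theorem~\ref{thmB}, the preimage of each $D_d$ under $X_k\times Y$ is an r.e.\ open set of $\mu$-measure one. Proposition~\ref{basic}~(ii) now gives~\eqref{caught}.

By~\eqref{caught} and Proposition~\ref{universal}~(ii), $X_k(\alpha)$ is not $\mu_k$-random relative to $Y(\alpha)$. So (v) fails. For the same reason, $X_k(\alpha)\times\dots\times X_n(\alpha)$ is not an ensemble for $\mu_k\times\dots\times\mu_n$. Applying Proposition~\ref{basic}~(iii) to a projection, we see that (iii) fails as well. Under (A) we used only the typicality of $\alpha$, which proves the last assertion of the theorem.
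\end{proof}

\section{Optimality of the assumptions}\label{opt}

By a \emph{counterexample} we mean an ergodic source together with random variables for which conditions (ii)--(v) of Theorem~\ref{main} all hold while (i) fails.

\subsection{The assumption on the marginals}

No condition on the marginals alone which is weaker than (A) suffices. The proof follows Ryabko~\cite{R17} in passing to the ergodic components of a product. The relation between random points and random ergodic components was studied by Hoyrup~\cite{H13}.

\begin{theorem}\label{sharpA}
Let $\mu_1,\dots,\mu_n$ be ergodic sources on $\Omega_1,\dots,\Omega_n$ whose product $\pi$ is not ergodic. Let $X_1,\dots,X_n$ be the projections of $\Omega_1\times\dots\times\Omega_n$. Then there is a source $\rho$ on this alphabet with $X_k(\rho)=\mu_k$ for all $k$ which, together with $X_1,\dots,X_n$, is a counterexample.
\end{theorem}

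\begin{proof}
Let $\pi=\int\rho\,dW(\rho)$ be the ergodic decomposition. We show that $W$-almost every $\rho$ works. For $\pi$-almost every $\alpha$, each $X_k(\alpha)$ is $\mu_k$-typical. For $W$-almost every $\rho$, the same is therefore true for some $\rho$-typical $\alpha$, and so $X_k(\rho)=\mu_k$. Condition (i) fails, since $\rho$ is ergodic and $\pi$ is not.

Let $(U_d)$ be Borel sets with $\pi(U_d)\le2^{-d}$. Markov's inequality gives $W\{\rho\mid\rho(U_d)>2^{-d/2}\}\le2^{-d/2}$. By the Borel--Cantelli lemma, $W$-almost every $\rho$ satisfies
\begin{equation}\label{component}
  \rho(U_d)\le2^{-d/2}\quad\text{for all large }d .
\end{equation}
We apply this to countably many sequences $(U_d)$. First take all $\pi$-tests. Then Lemma~\ref{solovay} shows that every ensemble for $\rho$ is an ensemble for $\pi$, which is (ii). Next, for each $k<n$, take the preimages under $X_k\times(X_{k+1}\times\dots\times X_n)$ of the sequences which Lemma~\ref{trim} provides for $\mu_k$. They are uniformly r.e.\ relative to every oracle computing $\rho$, because such an oracle computes $\mu_k$. So Lemma~\ref{solovay} gives (iv). Conditions (iii) and (v) follow by Proposition~\ref{easy}.
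\end{proof}

\subsection{The assumption on the oracle}

We return to the two wheels of the introduction.

\begin{theorem}\label{sharpB}
Every oracle which computes a Martin-L\"of random sequence computes a totally ergodic source on $\{0,1\}^2$ which has computable marginals and which, together with the two projections, is a counterexample.
\end{theorem}

\begin{proof}
For $w\in\R/\Z$, let $z(w)$ be the binary sequence whose $(s+1)$st bit is $1$ exactly when $w+s\sqrt2\in[0,1/2)$ modulo $1$. Let $w$ be uniformly distributed. Let $\kappa$ be the law of $z(w)$, and for $t\in[0,1]$ let $\rho_t$ be the law of $z(w)\times z(w+t)$. Each $\rho_t$ is a factor of an irrational rotation, so it is totally ergodic. Both of its marginals equal the computable source $\kappa$. The number $\rho_t(\sigma)$ is the length of a finite intersection of half circles, and it is a computable continuous function of $t$, uniformly in $\sigma$. Moreover $\int_0^1\rho_t\,dt=\kappa\times\kappa$.

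Let $t$ be a real whose binary expansion is Martin-L\"of random and is computed by the given oracle. Then the oracle computes $\rho_t$. The $\rho_t$-probability that the first letter is $(1,1)$ equals $\abs{1/2-t}\ne1/4$. So (i) fails.

Let $(U_d)$ be a $\kappa\times\kappa$-test. The sets $\{t'\in[0,1]\mid\rho_{t'}(U_d)>2^{-d/2}\}$ are effectively open, uniformly in $d$, and have Lebesgue measure at most $2^{-d/2}$. Apply Lemma~\ref{solovay} to the corresponding sets of binary expansions. It shows that~\eqref{component} holds for $\rho=\rho_t$. By Lemma~\ref{solovay} again, every ensemble for $\rho_t$ is an ensemble for $\kappa\times\kappa$, which is (ii). Since $\kappa\times\kappa$ is computable, such a sequence is a strong ensemble for $\kappa\times\kappa$. Proposition~\ref{easy}, applied to $\kappa\times\kappa$, now gives (iv) for $\rho_t$. Conditions (iii) and (v) follow.
\end{proof}

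Theorems~\ref{main} and~\ref{sharpB} together identify the exact replacement for computability.

\begin{corollary}\label{threshold}
For an oracle $r$, the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] The five conditions of Theorem~\ref{main} are equivalent for every totally ergodic source computed by $r$ and all random variables on its alphabet.
\item[\textup{(b)}] The oracle $r$ computes no Martin-L\"of random sequence.\qed
\end{itemize}
\end{corollary}

Total ergodicity cannot simply be deleted from (B), even for computable sources.

\begin{example}
Let $\mu$ give probability $1/2$ to each of $0101\cdots$ and $1010\cdots$, and let $X_1=X_2$ be the identity. This source is computable and ergodic, and (i) fails. Its only ensembles are these two sequences. Each of them, say $\alpha$, is an atom of $\mu$, and $\alpha\times\alpha$ is an atom of $\mu\times\mu$. An atom passes every test relative to every oracle, so (ii)--(v) hold.\qed
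\end{example}

\subsection{The use of strong ensembles}

Weakly mixing sources satisfy (A). Even for them, the word ``strong'' cannot be omitted from any of (iii), (iv), and (v).

\begin{theorem}\label{sharpC}
Let $X_1$ and $X_2$ be the projections of $\{0,1\}^2$.
\begin{itemize}
\item[\textup{(a)}] There is a weakly mixing source on which $X_1,X_2$ are not independent, although some ensemble for it has the properties stated in \textup{(iii)} and \textup{(v)} of Theorem~\ref{main}.
\item[\textup{(b)}] There is a weakly mixing source $\mu$ on which $X_1,X_2$ are independent, together with an ensemble $\alpha$ for $\mu$, such that $X_1(\alpha)$ is not $X_1(\mu)$-random relative to $X_2(\alpha)$.
\end{itemize}
\end{theorem}

Both parts rest on a Baire category argument.

\begin{lemma}\label{baire}
Let $\Phi$ be a weak$^*$ continuous map from the sources on one alphabet to the sources on another. Suppose that $\Phi((1-t)\mu+t\nu)\ge t^2\Phi(\nu)$ for all sources $\mu,\nu$ and all $t\in[0,1]$. Then, for a comeager set of $\mu$, the following holds: for every source $\nu$, every ensemble for $\Phi(\nu)$ is an ensemble for $\Phi(\mu)$.
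\end{lemma}

\begin{proof}
For each uniformly r.e.\ sequence $(U_d)$ of open sets, consider the set of $\mu$ for which $(U_d)$ is a $\Phi(\mu)$-test. This set is closed, because the measure of an open set is lower semicontinuous in the measure. So its boundary is nowhere dense. Let $\mu$ avoid these countably many boundaries, let $(U_d)$ be a $\Phi(\mu)$-test, and let $\nu$ be a source. Then $(U_d)$ is a $\Phi(\mu')$-test for all $\mu'$ near $\mu$. In particular this holds for $\mu'=(1-2^{-c})\mu+2^{-c}\nu$ with some $c\in\N^+$. Hence $(U_{d+2c})$ is a $\Phi(\nu)$-test, and no ensemble for $\Phi(\nu)$ lies in $\bigcap_dU_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharpC}]
(a) The sources on which $X_1,X_2$ are independent form a closed set. This set is nowhere dense. To see this, let $\mu$ belong to it, and let $p_1,p_2$ be the means of the two bits of the first letter. Choose bits $a_1\ne p_1$ and $a_2\ne p_2$. Mix $\mu$, with weight $1-t$, with the point mass at the constant sequence $(a_1,a_2)^\infty$. The two bits then have covariance $t(1-t)(a_1-p_1)(a_2-p_2)$, which is non-zero for $0<t<1$.

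By (E4), we may thus choose a weakly mixing $\mu$ on which $X_1,X_2$ are not independent and which satisfies the conclusion of Lemma~\ref{baire} for the three maps
\[
  \mu\mapsto\mu,\qquad\mu\mapsto X_1(\mu)\times X_2(\mu),\qquad\mu\mapsto X_1(\mu).
\]
Take for $\nu$ the point mass at $\alpha:=(0,0)^\infty$. It follows that $\alpha$ is an ensemble for $\mu$ and for $X_1(\mu)\times X_2(\mu)$, and that $X_1(\alpha)$ is $X_1(\mu)$-random. The last property also holds relative to the computable sequence $X_2(\alpha)$.

(b) Choose a weakly mixing source $\kappa$ on $\{0,1\}$, other than the point mass at $0^\infty$, which satisfies the conclusion of Lemma~\ref{baire} for the map $\kappa\mapsto\kappa\times\mathcal L$. Then $\mu:=\kappa\times\mathcal L$ is weakly mixing. Since $\kappa$ is ergodic, $\kappa(\{0^\infty\})=0$. By (R3), choose a Martin-L\"of random $y$ which computes $\kappa$, and put $\alpha:=0^\infty\times y$. Let $\nu$ be the point mass at $0^\infty$. Every $\nu\times\mathcal L$-test restricts to an $\mathcal L$-test on $\{0^\infty\}\times\{0,1\}^\infty$. So $\alpha$ is an ensemble for $\nu\times\mathcal L$, and hence for $\mu$. However, $y$ computes for each $d$ a number $m_d$ with $\kappa(0^{m_d})<2^{-d}$. The sets $[0^{m_d}]$ form a $\kappa$-test relative to $y$ which captures $0^\infty$.
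\end{proof}

By Theorem~\ref{main}, neither of the two ensembles above is strong. Thus the coincidence of blind and uniform randomness in~\cite{KH10,BGHRS} does not extend to all ergodic measures.

\section{Applications}\label{appl}

For estimable sources the distinction between the two kinds of ensemble disappears. We give two classes for which Tadaki's theorem holds exactly as he formulated it.

Call a source $\mu$ \emph{effectively mixing} if there is a computable function $w\colon\N^+\times\Omega^*\times\Omega^*\to\N^+$ such that
\[
  \abs{\mu([\sigma]\cap T^{-j}[\tau])-\mu(\sigma)\mu(\tau)}\le2^{-m}\qquad\text{whenever }j\ge w(m,\sigma,\tau).
\]
Only the rate has to be computable, and the probabilities may be arbitrary reals. Every Bernoulli source is effectively mixing. So is every stationary irreducible aperiodic Markov chain on a finite alphabet. For such a chain the left-hand side decreases exponentially in $j-\abs\sigma$, so we may take $w(m,\sigma,\tau)=\abs\sigma+cm$ with an integer $c$ depending on the chain.

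\begin{theorem}\label{verbatim}
Let $\mu$ be a source which is either computable and totally ergodic, or effectively mixing. Then, for all random variables $X_1,\dots,X_n$ on its alphabet, the five conditions of Theorem~\ref{main} are equivalent with ``strong ensemble'' replaced by ``ensemble'' throughout.
\end{theorem}

\begin{proof}
In the first case (B) holds, and every ensemble is strong by definition. In the second case $\mu$ is mixing, so its marginals are weakly mixing and (A) holds by (E1). By Theorem~\ref{estimable}, it remains to show that $\mu$ is estimable. Given $(k,\sigma)$, put $m:=3k+1$ and $N:=2^{3k+2}w(m,\sigma,\sigma)$, and output $A_N1_{[\sigma]}(\gamma)$. This estimate has mean $\mu(\sigma)$, and its variance is at most
\[
  \frac{2w(m,\sigma,\sigma)}N+2^{-m}=2^{-3k}.
\]
By Chebyshev's inequality, its error exceeds $2^{-k}$ with probability at most $2^{-k}$.
\end{proof}

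For Bernoulli sources, Theorem~\ref{verbatim} contains the equivalence proved in~\cite[Sections~7 and~8]{T16}. For Markov chains, the processes $X_k(\mu)$ are hidden Markov sources with arbitrary real parameters. Taking the $X_k$ to be indicator functions gives the corresponding statements for events.

\section{Concluding remarks}\label{concl}

For a totally ergodic source, a strong ensemble can make dependent random variables appear algorithmically independent only if two things happen together. The product of the marginals must fail to be ergodic, and every oracle computing the source must compute a Martin-L\"of random sequence. Theorems~\ref{sharpA} and~\ref{sharpB} show that the first is the exact condition on the marginals and the second the exact condition on the oracle.

We leave two questions open. We do not know whether Theorem~\ref{thmB} remains true when the marginals have infinitely many common eigenvalues, all of which are roots of unity. We also do not know whether independence implies the conclusion of condition~(iv) of Theorem~\ref{main} for every $\mu$-typical ensemble. The ensemble in Theorem~\ref{sharpC}~(b) is not typical.

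\end{document}
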